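# Elementary Proofs of the Minimax Rates for Low Rank Density Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koltchinskii and Xia determined, up to logarithmic factors, the minimax error of estimating a low rank density matrix in trace regression, for Schatten norms, Bures distance and Kullback–Leibler divergence. We give short proofs of both halves of this result. The lower bounds follow from one Cauchy–Schwarz estimate for random signs, with no packing of the Grassmann manifold and no Fano inequality. The upper bounds and oracle inequalities for entropy penalized least squares follow from scalar tail bounds and union bounds, and they lose no logarithm in Schatten norms or Bures distance. The Bures and Kullback–Leibler lower bounds require the rank bound to be at least two: we show that they are false for the class of pure states.

## 1. Introduction

*This paper reproves the main result of Koltchinskii and Xia [KX]: the minimax lower bounds (their Theorems 4, 7, 8, 10), together with the oracle inequalities and upper bounds that match them (their Theorems 15, 19, 21, 24).*

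Fix $m\ge2$. Write $\mathbb H_m$ for the Hermitian $m\times m$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The *density matrices* form the set $\mathcal S_m=\{S\in\mathbb H_m:S\succcurlyeq0,\ \operatorname{tr}S=1\}$, and those of rank at most $r$ form $\mathcal S_{r,m}$, where $1\le r\le m$. In quantum state tomography an unknown $\rho\in\mathcal S_m$ is estimated from $n$ independent copies $(X_j,Y_j)$ of a pair $(X,Y)$ with $\mathbb E(Y|X)=\langle\rho,X\rangle$. Estimators take values in $\mathcal S_m$.

### 1.1 Assumptions

The observable $X$ has the uniform distribution $\Pi$ on an orthonormal basis $\mathcal E$ of $\mathbb H_m$ whose elements have operator norm at most $U$. Necessarily $U\ge m^{-1/2}$. We consider two models for the response, each with a noise level $\sigma$.

**Assumption 1 (Bounded response).** $|Y|\le\bar U$ almost surely. Here $\sigma:=\bar U$.

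**Assumption 2 (Gaussian noise).** $Y=\langle\rho,X\rangle+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $X$.

The main example is the Pauli basis. It consists of $m^{-1/2}I$ and traceless matrices with eigenvalues $\pm m^{-1/2}$. Measuring its elements gives $Y=\pm m^{-1/2}$, so Assumption 1 holds with $\bar U=U=m^{-1/2}$.

The error rates are expressed through
$$
\tau:=\frac{\sigma m^{3/2}}{\sqrt n},\qquad \varphi_q(\tau):=\tau r^{1/q}\wedge\tau^{1-1/q}\wedge1 .
$$
In particular, $\varphi_1(\tau)=\tau r\wedge1$.

### 1.2 Notation and Preliminaries

Schatten norms are denoted by $\|\cdot\|_q$, also for rectangular matrices, and the Euclidean norm by $\|\cdot\|$. The law of $(X,Y)$ is $P$, and $P_n,\Pi_n$ are the empirical versions of $P,\Pi$. Put $f_B=\langle B,\cdot\rangle$ and
$$
\|B\|_\Pi^2=\Pi f_B^2=m^{-2}\|B\|_2^2,\qquad \|B\|_{\Pi_n}^2=\Pi_nf_B^2 .
$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

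The next fact is well known; see [XK, CCC] and [Zo, Lemma 5] for versions of it.

**Lemma 1.** *If $A\in\mathcal S_m$, $S\in\mathcal S_{r,m}$ and $q\in[1,\infty]$, then $\|A-S\|_1\le2r^{1-1/q}\|A-S\|_q$.*

*Proof.* The quadratic form of $A-S$ is nonnegative on $\ker S$, so $A-S$ has at most $r$ negative eigenvalues. The trace is zero, so their moduli sum to $\frac12\|A-S\|_1$. Apply Hölder's inequality. ∎

### 1.3 The Estimation Method

The entropy penalized least squares estimator of [K1] is
$$
\tilde\rho^\varepsilon\in\operatorname*{argmin}_{S\in\mathcal S_m}\big[P_n(Y-f_S)^2+\varepsilon\operatorname{tr}(S\log S)\big],\qquad\varepsilon\ge0 .
$$
For $\varepsilon>0$ it is positive definite, because at a singular matrix the penalty has derivative $-\infty$ along the segment towards $I/m$.

### 1.4 Distances between States

The squared Bures distance and the Kullback–Leibler divergence are
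$$
H^2(S,A)=2-2\operatorname{tr}\sqrt{S^{1/2}AS^{1/2}},\qquad K(S\|A)=\langle S,\log S-\log A\rangle .
$$
For classical distributions let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is subadditive over products, and is bounded by both the $L_1$ distance and the Kullback–Leibler divergence.

We use two textbook facts [NC, Chapters 9 and 11]. First, $H$ is the maximum, over all measurements, of $h$ between the outcome distributions. Second, a measurement increases neither the trace distance nor the relative entropy. Hence, for every orthogonal projector $Q$,
$$
\Big|\sqrt{\langle Q,S\rangle}-\sqrt{\langle Q,A\rangle}\Big|\le H(S,A),\qquad H^2(S,A)\le\|S-A\|_1\wedge K(S\|A).\tag{1}
$$

### 1.5 Classical Inequalities

The upper bounds use four more standard facts.

* *Bernstein's inequality.* If $|Z|\le b$ and $PZ^2\le s^2$, then $|(P_n-P)Z|\le2s\sqrt{x/n}+2bx/n$ with probability at least $1-2e^{-x}$.
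* *The volume bound.* The unit ball of a real $d$-dimensional normed space contains a $\frac18$-net of at most $17^d\le e^{3d}$ points.
* *Klein's inequality.* $\langle A,\log A-\log B\rangle\ge\operatorname{tr}(A-B)$ for $A\succcurlyeq0$ and $B\succ0$.
* *The Golden–Thompson inequality.* $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for Hermitian $A,B$.

Section 2 proves the lower bounds. Section 3, which does not depend on it, proves the oracle inequalities and deduces the matching upper bounds.

## 2. Minimax Lower Bounds

The proof in [KX] applies Fano's method to a packing of the Grassmann manifold in each Schatten norm, supplied by Pajor's entropy estimates [P]. Packings of projectors also underlie the nuclear norm bounds of [FGLE] and, for other measurement models, of [Zo]. Nayak and Zhou [NZ], who treat general measurements, use instead the van Trees inequality with a prior localized in operator norm. Assouad's hypercube method [A] has been used in tomography without a rank constraint [ADLY] and for pure states [Zo].

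We keep from [KX] the idea of perturbing a pure state by a small matrix of rank about $r\wedge\tau^{-1}$. Our perturbation is an average of projectors onto independent sign vectors. These vectors need not be orthogonal, and the resulting states need not be separated. We show directly that the leading eigenspace of any estimator misses a fixed fraction of the perturbation, which handles all the distances at once.

**Theorem 2.** *Under Assumption 2, there is an absolute constant $c>0$ such that, for all $n\ge1$, $1\le r\le m$ and $q\in[1,\infty]$,*
$$
\inf_{\hat\rho}\sup_{\rho\in\mathcal S_{r,m}}\mathbb P_\rho\big\{\|\hat\rho-\rho\|_q\ge c\,\varphi_q(\tau)\big\}\ge\tfrac17 .\tag{2}
$$
*If $r\ge2$, then also*
$$
\inf_{\hat\rho}\sup_{\rho\in\mathcal S_{r,m}}\mathbb P_\rho\big\{K(\rho\|\hat\rho)\ge H^2(\hat\rho,\rho)\ge c\,(\tau r\wedge1)\big\}\ge\tfrac17 .\tag{3}
$$

*Proof.* We use the following $L_2$ form of Assouad's argument.

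**Lemma 3.** *Let $\theta$ be a finite family of independent uniform signs. Suppose that changing any one sign moves the conditional law of the data by at most $\delta$ in the distance $h$. Let $u=d^{-1/2}(\theta_1,\dots,\theta_d)$ be formed from $d$ of the signs. Let $g\in\mathbb C^d$ be a random vector with $\|g\|\le1$, each $g_i$ being a function of the data and of the signs other than $\theta_i$. Then $|\mathbb E\langle g,u\rangle|\le\delta$.*

*Proof.* Let $\mathbb E'$ denote expectation given the signs other than $\theta_i$, and let $p_\pm$ be the densities of the data for $\theta_i=\pm1$. Factor $p_+-p_-=(\sqrt{p_+}-\sqrt{p_-})(\sqrt{p_+}+\sqrt{p_-})$. By Cauchy–Schwarz,
$$
|\mathbb E'\theta_ig_i|=\tfrac12\Big|\int g_i(p_+-p_-)\Big|\le\tfrac\delta2\Big(2\int|g_i|^2(p_++p_-)\Big)^{1/2}=\delta\,(\mathbb E'|g_i|^2)^{1/2}.
$$
Therefore $|\mathbb E\langle g,u\rangle|\le\delta d^{-1/2}\sum_i(\mathbb E|g_i|^2)^{1/2}\le\delta$. ∎

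We may assume $\tau>0$. Only one property of the model will be used: for some unit vector $v$ and some $\eta\in(0,1]$,
$$
h(\mathbb P_\rho,\mathbb P_{\rho'})\le\frac{\sqrt m\,\|\rho-\rho'\|_2}{\eta\tau}\quad\text{whenever }\ \|\rho-vv^*\|_1,\ \|\rho'-vv^*\|_1\le2\eta.\tag{4}
$$
For Gaussian noise this holds with $\eta=1$ and any $v$, since the Kullback–Leibler divergence between $\mathbb P_\rho$ and $\mathbb P_{\rho'}$ is $n\|\rho-\rho'\|_2^2/(2\sigma^2m^2)$. It suffices to bound the probabilities in (2) and (3) for a fixed estimator $\hat\rho$ and a randomly chosen $\rho$.

*The main case: $r\ge2$ and $m\ge3$.* Set
$$
k=\min\{r-1,\lfloor m/3\rfloor,\lceil1/\tau\rceil\},\qquad\kappa=\frac{\eta\,(k\tau\wedge1)}{48}.
$$
Let $u_1,\dots,u_k$ be independent and uniform on $\{\pm m^{-1/2}\}^m$, and put
$$
R=\frac1k\sum_{j=1}^ku_ju_j^*,\qquad\rho=(1-\kappa)vv^*+\kappa R\in\mathcal S_{k+1,m}.
$$
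Then $\|\rho-vv^*\|_1\le2\kappa$. Changing one sign moves one $u_j$ by $2/\sqrt m$, so it moves $\rho$ by at most $4\kappa/(k\sqrt m)$ in $\|\cdot\|_2$. By (4), Lemma 3 applies with $\delta=1/12$.

Let $M$ be the projector onto $k+1$ leading eigenvectors of $\hat\rho$, and let $M^\circ=M-\operatorname{diag}(M)$. Both $M$ and $\operatorname{diag}(M)$ lie between $0$ and $I$, so $\|M^\circ\|_\infty\le1$. The $i$th coordinate of $M^\circ u_j$ is a function of the data and the other coordinates of $u_j$. Lemma 3 with $g=M^\circ u_j$ gives
$$
\mathbb E\langle Mu_j,u_j\rangle=\frac{k+1}m+\mathbb E\langle M^\circ u_j,u_j\rangle\le\frac23+\frac1{12}=\frac34 .
$$
By Markov's inequality, $\langle M,R\rangle\le7/8$ with probability at least $1/7$. On this event $\langle I-M,\rho\rangle\ge\kappa/8$.

Let $Q$ be a projector of rank $k+1$ with $Q\rho=\rho$. The choice of $M$ gives $\langle M,\hat\rho\rangle\ge\langle Q,\hat\rho\rangle$. Using (1) twice,
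$$
\sqrt{\langle I-M,\rho\rangle}\le H(\hat\rho,\rho)+\sqrt{\langle I-M,\hat\rho\rangle}\le H(\hat\rho,\rho)+\sqrt{\langle I-Q,\hat\rho\rangle}\le2H(\hat\rho,\rho).
$$
Thus, by (1) and Lemma 1, with probability at least $1/7$,
$$
\frac\kappa{32}\le H^2(\hat\rho,\rho)\le\|\hat\rho-\rho\|_1\le4k^{1-1/q}\|\hat\rho-\rho\|_q .
$$
Since $k\asymp r\wedge\lceil1/\tau\rceil$, we have $k^{1/q-1}(k\tau\wedge1)\asymp\varphi_q(\tau)$ for every $q$. This proves (2) and (3).

Two boundary cases remain. In both, take $\kappa=\eta(\tau\wedge1)/48$.

*The case $r=1$.* Here $\varphi_q(\tau)=\tau\wedge1$. Identify $v^\perp$ with $\mathbb C^{m-1}$ and let $u$ be a normalized random sign vector in it. Put $w=\sqrt{1-\kappa^2}\,v+\kappa u$ and $\rho=ww^*$. Then $\|\rho-vv^*\|_1=2\kappa$, and changing a sign moves $\rho$ by at most $4\kappa/\sqrt{m-1}$ in $\|\cdot\|_2$. So Lemma 3 applies with $\delta=1/8$.

Let $y$ be the projection of $\hat\rho v$ onto $v^\perp$, and let $g=y/\|y\|$, with $g=0$ if $y=0$. Markov's inequality for $1+\operatorname{Re}\langle g,u\rangle$ shows that $\operatorname{Re}\langle g,u\rangle\le1/2$ with probability at least $1/4$. On this event
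$$
\|\hat\rho-\rho\|_q\ge\big\|y-\kappa\sqrt{1-\kappa^2}\,u\big\|\ge\tfrac{\sqrt3}2\kappa\sqrt{1-\kappa^2}\ge\kappa/2 .
$$

*The case $r=m=2$.* Bound (2) follows from the case $r=1$. For (3), let $Q=I-vv^*$, and let a single sign $\theta$ choose between $\rho_+=vv^*$ and $\rho_-=(1-\kappa)vv^*+\kappa Q$. Put $g=1$ if $\langle Q,\hat\rho\rangle\le\kappa/4$ and $g=-1$ otherwise. Lemma 3 gives $\mathbb Eg\theta\le1/24$, so $g\ne\theta$ with probability at least $23/48$. On this event (1) gives $H^2(\hat\rho,\rho_\theta)\ge\kappa/4$. ∎

For bounded response it is enough to consider the *binary model*, as in [KLT, KX]. Here $\bar U\ge U$ and, given $X$, the response is $\pm\bar U$ with probabilities $\frac12(1\pm\langle\rho,X\rangle/\bar U)$.

**Theorem 4.** *Let $\gamma\in(0,1)$. Suppose that $|\operatorname{tr}E|\le(1-\gamma)\bar Um$ for every $E\in\mathcal E$ that is not a multiple of $I$. Then the conclusions of Theorem 2 hold in the binary model, with $c$ depending only on $\gamma$.*

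*Proof.* We verify (4). Consider the at most $2m^2$ matrices $B=I\pm E/\bar U$, with $E$ as in the statement. The eigenvalues $b_i$ of each lie in $[0,2]$ and sum to at least $\gamma m$. Let $z$ be a standard complex Gaussian vector and $\lambda=e^{6/\gamma}$. Since $1+\lambda b\ge(1+2\lambda)^{b/2}$ for $b\in[0,2]$,
$$
\mathbb P\{\langle Bz,z\rangle\le m/\lambda\}\le e^m\,\mathbb Ee^{-\lambda\langle Bz,z\rangle}=e^m\prod_i(1+\lambda b_i)^{-1}\le e^{-2m}.
$$
Now $2m^2e^{-2m}<\frac12$ and $\mathbb P\{\|z\|^2>2m\}\le\frac12$. Hence some $v=z/\|z\|$ satisfies $\langle Bv,v\rangle\ge3\eta$ for all these $B$, where $\eta=1/(6\lambda)$.

If $\|\rho-vv^*\|_1\le2\eta$, then $1\pm\langle\rho,E\rangle/\bar U\ge\eta$. For two such states, the laws of $Y$ given $X=E$ therefore satisfy $h^2\le\langle\rho-\rho',E\rangle^2/(4\eta\bar U^2)$. If $E$ is a multiple of $I$, these laws coincide. Averaging over $E$ and using subadditivity gives
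$$
h^2(\mathbb P_\rho,\mathbb P_{\rho'})\le\frac{m\|\rho-\rho'\|_2^2}{4\eta\tau^2},
$$
which implies (4). ∎

Theorem 2 is [KX, Theorem 4]. Theorem 4 covers their Theorem 7 (where $\bar U\ge2U$, so $\gamma=\frac12$ works), their Theorem 8 (where $\bar U=U$), and their Theorem 10 (Pauli measurements, again with $\gamma=\frac12$).

**Remark 5.** The statements in [KX] do not exclude $r=1$ from (3), but (3) is false in that case. Fix $m$, $U$ and $\sigma>0$, and let $n\to\infty$. Apply Theorem 6 or 11 below with $\varepsilon=0$ and $t=\log n$. Uniformly over pure $\rho$, we get $\|\tilde\rho^0-\rho\|_2^2=O(n^{-1}\log n)$ with probability at least $1-1/n$. A pure state $Q$ nearest to $\tilde\rho^0$ in $\|\cdot\|_2$ then satisfies
$$
1-\langle Q,\rho\rangle=\tfrac12\|Q-\rho\|_2^2\le2\|\tilde\rho^0-\rho\|_2^2 .
$$
For $\hat\rho=(1-1/n)Q+I/(mn)$ it follows that
$$
H^2(\hat\rho,\rho)\le K(\rho\|\hat\rho)\le-\log(1-1/n)+(1-\langle Q,\rho\rangle)\log(mn)=O(n^{-1}\log^2n)=o(\tau).
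$$

## 3. Entropy Penalization: Oracle Inequalities and Optimality

As in [KLT, K2, KX], we start from the first order condition for the minimizer. Lemma 1 makes the auxiliary nuclear norm penalty of [KX] and its subdifferential unnecessary. Throughout this section, $\varepsilon K$ means $0$ when $\varepsilon=0$. Under Assumption 1 we take $\bar U=U$, enlarging one of the two if needed.

### 3.1 A Sharp Oracle Inequality for Bounded Response

The proof in [KX] rests on a localized empirical process bound adapted from [K2] and on the matrix Bernstein inequality. We observe that the process $(P-P_n)(f_A-Y)f_D$ is affine in $A$ and linear in $D$, once the relation $D=A-S$ is ignored. It can therefore be bounded on a single net, as is done for linear noise terms in [CP].

**Theorem 6.** *Suppose Assumption 1 holds and $t\ge1$. With probability at least $1-e^{-t}$, for all $\varepsilon\ge0$, all $r$ and all $S\in\mathcal S_{r,m}$,*
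$$
\|\tilde\rho^\varepsilon-\rho\|_\Pi^2+\varepsilon K(S\|\tilde\rho^\varepsilon)\le\|S-\rho\|_\Pi^2+C\Big[rm^2\varepsilon^2\log^2(mn)+U^2\frac{rm+t}n\Big].
$$

*Proof.* We need three short lemmas, which will also serve for Gaussian noise.

**Lemma 7.** *Let $A=\tilde\rho^\varepsilon$, $S\in\mathcal S_{r,m}$, $D=A-S$ and $b_r=rm^2\varepsilon^2\log^2(mn)+m^{-4}n^{-2}$. For any data,*
$$
2P_n(f_A-Y)f_D+\varepsilon K(S\|A)\le\tfrac18\|D\|_\Pi^2+Cb_r .
$$

*Proof.* For $\varepsilon=0$, the first order condition says that the left side is nonpositive. For $\varepsilon>0$, since $\operatorname{tr}D=0$, it reads
$$
2P_n(f_A-Y)f_D+\varepsilon\langle\log A,D\rangle\le0 .
$$
Put $B=S+I/(m^2n)$, so that $\|\log B\|_\infty\le2\log(mn)$. Klein's inequality and $\operatorname{tr}(S\log S)\le\langle S,\log B\rangle$ give
$$
\langle\log A,D\rangle-K(S\|A)=\operatorname{tr}(A\log A)-\operatorname{tr}(S\log S)\ge\langle D,\log B\rangle-\frac1{mn}.
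$$
So the left side in the lemma is at most $2\varepsilon\log(mn)\|D\|_1+\varepsilon/(mn)$. By Lemma 1, $\|D\|_1\le2m\sqrt r\,\|D\|_\Pi$, so the first term is at most $\frac18\|D\|_\Pi^2+32b_r$. The second is at most $m^2\varepsilon^2+m^{-4}n^{-2}\lesssim b_r$. ∎

**Lemma 8.** *Let $\Phi$ be a random real multilinear form in at most four variables, ranging over normed spaces of total real dimension $d$. Suppose $\mathbb P\{|\Phi(z)|>1\}\le2e^{-x}$ for each fixed $z$ in the product of the unit balls. Then $\|\Phi\|\le2$ with probability at least $1-2e^{3d-x}$.*

*Proof.* With that probability, $|\Phi|\le1$ on a product of $\frac18$-nets. Replacing the variables by net points one at a time gives $\|\Phi\|\le1+\frac48\|\Phi\|$. ∎

**Lemma 9.** *Let $G\in\mathbb H_m$ and $N(\cdot)=\alpha\|\cdot\|_2+\beta\|\cdot\|_1$, with $\alpha,\beta\ge0$. Suppose $\operatorname{Re}\operatorname{tr}(GVW^*)\le2\|V\|_\infty N(W)$ for all $V,W\in\mathbb C^{m\times r}$. Then $\langle G,A-S\rangle\le6N(A-S)$ for all $A\in\mathcal S_m$ and $S\in\mathcal S_{r,m}$.*

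*Proof.* We use the usual block decomposition of compressed sensing. Write $D=A-S=\sum_iD_i$, grouping the eigenvalues $r$ at a time in order of decreasing modulus. Each block is $D_i=V_i(V_i\Lambda_i)^*$, where $V_i$ holds its orthonormal eigenvectors and $\Lambda_i$ its eigenvalues, padded with zeros if necessary. Hence $\langle G,D_i\rangle\le2N(D_i)$.

Now $\sum_i\|D_i\|_1=\|D\|_1$ and $\|D_{i+1}\|_2\le\|D_i\|_1/\sqrt r$. By Lemma 1, $\sum_i\|D_i\|_2\le\|D\|_2+\|D\|_1/\sqrt r\le3\|D\|_2$. Summing over $i$ proves the claim. ∎

To prove the theorem, fix $r$ and put $x=t+26mr$. For $v,w\in\mathbb C^m$ and $V,W\in\mathbb C^{m\times r}$ define
$$
Z=\operatorname{Re}\langle(X-YI)v,w\rangle\cdot\operatorname{Re}\operatorname{tr}(XVW^*),\qquad\Phi(v,w,V,W)=(P-P_n)Z .
$$
Suppose $\|v\|,\|w\|,\|V\|_\infty\le1$. Then $|Z|\le2U^2\|W\|_1$. Also $PZ^2\le4U^2\|W\|_2^2/m^2$, because $\mathcal E$ is an orthonormal basis of $\mathbb C^{m\times m}$. By Bernstein's inequality, Lemma 8 applies, with $d\le8mr$, when $W$ is given the norm
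$$
N(W)=\frac{4U}m\sqrt{\frac xn}\,\|W\|_2+\frac{4U^2x}n\|W\|_1 .
$$
Since $\sum_{r\ge1}2e^{-t-2mr}\le e^{-t}/2$, we have $\|\Phi\|\le2$ for all $r$ with probability at least $1-e^{-t}/2$.

Let $G(A)=(P-P_n)[(f_A(X)-Y)X]$. Taking $w=v$ shows that $G(vv^*)$ satisfies the hypothesis of Lemma 9 for every unit vector $v$. The map $G$ is affine, so $G(A)$ satisfies it for every $A\in\mathcal S_m$.

Take $A=\tilde\rho^\varepsilon$ and $D=A-S$. As $\|D\|_1\le2$,
$$
2(P-P_n)(f_A-Y)f_D=2\langle G(A),D\rangle\le12N(D)\le\tfrac12\|D\|_\Pi^2+CU^2x/n .
$$
Add this to Lemma 7, and use $m^{-4}n^{-2}\le U^2/n$ and the identity
$$
2P(f_A-Y)f_D=\|A-\rho\|_\Pi^2+\|D\|_\Pi^2-\|S-\rho\|_\Pi^2 .
$$
This gives the theorem. ∎

**Remark 10.** The oracle inequality of [KX, Theorem 15] has $rm\log(2m)+t+\log\log_2(2n)$ in place of $rm+t$, so it follows from Theorem 6. Their Kullback–Leibler bound concerns
$$
\varepsilon=\frac{U\omega}{\log(mn)}\sqrt{\frac{\log(2m)}{nm}},\qquad\omega=1\vee U\sqrt{\frac{m\log(2m)}n}.
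$$
Taking $S=\rho$ and dividing by this $\varepsilon$ gives
$$
K(\rho\|\tilde\rho^\varepsilon)\lesssim U\log(mn)\sqrt{\frac mn}\Big[\omega rm\sqrt{\log(2m)}+\frac t{\sqrt{\log(2m)}}\Big],
$$
which implies that bound as well.

### 3.2 An Oracle Inequality for Gaussian Noise

For Gaussian noise the term of order $1/n$ must be proportional to $\sigma^2$, however small $\sigma$ is. This calls for a restricted isometry estimate. In [KX, Lemma 20] such an estimate is stated without proof and attributed to generic chaining and Talagrand's inequality; see also [L].

We prove it by combining two known ideas. One is approximation by Gibbs states with few terms [LRS, ACHKN], which gives covering numbers in the manner of [Zg]. The other is a union bound over level sets [B, HR]. For vectors rather than matrices, restricted isometry bounds have recently been obtained by entropic descent in [BIK].

For $t\ge1$ and a sufficiently large absolute constant $C_0$, put
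$$
\mu=C_0U^2\,\frac{t+\log^2m\,\log n}n .
$$

**Theorem 11.** *Suppose Assumption 2 holds and $t\ge1$. With probability at least $1-e^{-t}$, for all $\varepsilon\ge0$, all $r$ and all $S\in\mathcal S_{r,m}$,*
$$
\|\tilde\rho^\varepsilon-\rho\|_\Pi^2+\varepsilon K(S\|\tilde\rho^\varepsilon)\le2\|S-\rho\|_\Pi^2+C\Big[rm^2\varepsilon^2\log^2(mn)+\sigma^2\frac{rm+t}n+rm^2\mu^2\Big].
$$

*Proof.* We begin with the isometry estimate.

**Lemma 12.** *With probability at least $1-e^{-t}/2$, for all $B\in\mathbb H_m$,*
$$
\big|\|B\|_{\Pi_n}^2-\|B\|_\Pi^2\big|\le\tfrac14\|B\|_\Pi^2+\mu\|B\|_1^2 .\tag{5}
$$

*Proof.* By homogeneity assume $\|B\|_1=1$. Put $f=f_B/U$, so that $|f|\le1$ on $\mathcal E$.

*Covering.* For $\gamma\in(0,1]$ we construct a deterministic family $\mathcal G_\gamma$ of functions on $\mathcal E$, with $\log|\mathcal G_\gamma|\lesssim\gamma^{-2}\log^2m$, that approximates every such $f$ uniformly within $\gamma$.

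Write $f(E)=\langle A,\hat E\rangle$, where $A=B_+\oplus B_-\in\mathcal S_{2m}$ and $\hat E=(E\oplus(-E))/U$. For $T\in\mathbb H_{2m}$ let
$$
\Gamma_T=e^T/\operatorname{tr}e^T,\qquad\Psi(T)=\log\operatorname{tr}e^T-\langle A,T\rangle\ge0 .
$$
Start at $T=0$. While some $Z=\pm\hat E$ satisfies $\langle A-\Gamma_T,Z\rangle>\gamma$, add $\gamma Z/2$ to $T$. By Golden–Thompson and $e^y\le1+y+y^2$ for $|y|\le1$, this changes $\Psi$ by at most
$$
\log\langle\Gamma_T,e^{\gamma Z/2}\rangle-\tfrac\gamma2\langle A,Z\rangle\le\tfrac\gamma2\langle\Gamma_T-A,Z\rangle+\tfrac{\gamma^2}4<-\tfrac{\gamma^2}4 .
$$
Since $\Psi(0)=\log(2m)$, the procedure stops within $k=4\gamma^{-2}\log(2m)$ steps. At that point $E\mapsto\langle\Gamma_T,\hat E\rangle$ is within $\gamma$ of $f$. At most $(2m^2+1)^k$ matrices $T$ can occur, and they define $\mathcal G_\gamma$.

*Level sets.* Let $\eta=1/20$ and
$$
s_j=(1+\eta)^{-j/2},\qquad\gamma_j=\tfrac12(s_j-s_{j+1}),\qquad w_j=s_j^2-s_{j+1}^2 .
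$$
Let $J\lesssim\log n$ be the least index with $s_J^2\le1/n$, and put $x_j=t+j+2+\log|\mathcal G_{\gamma_j}|$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}/2$,
$$
|(\Pi_n-\Pi)(\Omega)|\le\eta\,\Pi(\Omega)+Cx_j/n\tag{6}
$$
for all sets $\Omega=\{|g|>s_j-\gamma_j\}$ with $0\le j<J$ and $g\in\mathcal G_{\gamma_j}$.

Given $f$, its approximant in $\mathcal G_{\gamma_j}$ defines such a set $\Omega_j$, with
$$
\{|f|>s_j\}\subset\Omega_j\subset\{|f|>s_{j+1}\}.
$$
Let $F=\sum_{j<J}w_j1_{\Omega_j}$. Where $s_{i+1}<|f|\le s_i$ we have $s_{i+1}^2-s_J^2\le F\le s_i^2$, and $F=0$ where $f=0$. Hence $|F-f^2|\le\eta f^2+1/n$.

Since $w_j\lesssim\gamma_j^2$ and $w_j$ decays geometrically, $\sum_{j<J}w_jx_j\lesssim t+J\log^2m$. Summing (6) gives $|(\Pi_n-\Pi)F|\le\eta\Pi F+\nu$, with $\nu\lesssim(t+\log^2m\log n)/n$. Thus $\Delta=|(\Pi_n-\Pi)f^2|$ satisfies
$$
\Delta\le\eta\Pi F+\nu+\eta(\Pi_nf^2+\Pi f^2)+2/n\le4\eta\,\Pi f^2+\eta\Delta+\nu+3/n .
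$$
As $4\eta/(1-\eta)<1/4$, this is (5). ∎

Condition on a design satisfying (5). Let $\Xi=n^{-1}\sum_j\xi_jX_j$ and $x=t+26mr$. For $V,W\in\mathbb C^{m\times r}$ with $\|V\|_\infty\le1$, the variable $\Phi(V,W)=\operatorname{Re}\operatorname{tr}(\Xi VW^*)$ is centered Gaussian. Its variance is $\sigma^2\|B\|_{\Pi_n}^2/n$, where $B=(VW^*+WV^*)/2$ satisfies $\|B\|_q\le\|W\|_q$. By (5), Lemma 8 applies with
$$
N(W)=2\sigma\sqrt{x/n}\,\big(\|W\|_2/m+\sqrt\mu\,\|W\|_1\big).
$$
(If $\sigma=0$, then $\Xi=0$ and this step is not needed.)

Write $A=\tilde\rho^\varepsilon$ and $D=A-S$. By Lemma 9, with conditional probability at least $1-e^{-t}/2$, for all $r$, $S$ and $\varepsilon$,
$$
2\langle\Xi,D\rangle\le12N(D)\le\tfrac18\|D\|_\Pi^2+\mu\|D\|_1^2+C\sigma^2x/n .
$$
In Lemma 7 substitute
$$
2P_n(f_A-Y)f_D=\|A-\rho\|_{\Pi_n}^2+\|D\|_{\Pi_n}^2-\|S-\rho\|_{\Pi_n}^2-2\langle\Xi,D\rangle .
$$
Apply (5) to the three squares and use $\|A-\rho\|_1^2\le2\|D\|_1^2+2\|S-\rho\|_1^2$. The result is
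$$
\tfrac34\|A-\rho\|_\Pi^2+\tfrac12\|D\|_\Pi^2+\varepsilon K(S\|A)\le\tfrac54\|S-\rho\|_\Pi^2+4\mu\big(\|D\|_1^2+\|S-\rho\|_1^2\big)+C\big(b_r+\sigma^2x/n\big).
$$
Lemma 1 applies both to $B=D$ and to $B=S-\rho$. Together with $\|B\|_1\le2$, it gives
$$
4\mu\|B\|_1^2\le16\mu m\sqrt r\,\|B\|_\Pi\le\tfrac14\|B\|_\Pi^2+256\,rm^2\mu^2 .
$$
Insert these two bounds, multiply by $4/3$, and note that $m^{-4}n^{-2}\le\mu^2$. ∎

**Remark 13.** In [KX, Theorem 19] the parameter is restricted to $\varepsilon_2\le\varepsilon\le\varepsilon_1\vee\varepsilon_2$, where
$$
\varepsilon_1\asymp\frac\sigma{\log(mn)}\sqrt{\frac{t+\log(2m)}{nm}},\qquad\varepsilon_2\asymp U^2\frac{t+\log^3m\log^2n}n\gtrsim\mu .
$$
In that range our remainder is at most $Crm^2(\varepsilon_1^2+\varepsilon_2^2)\log^2(mn)$. Up to a constant, this is the sum of the first and third of their three remainder terms. Taking $S=\rho$ and dividing by $\varepsilon=\varepsilon_1\vee\varepsilon_2$ gives $K(\rho\|\tilde\rho^\varepsilon)\lesssim rm^2(\varepsilon_1+\varepsilon_2)\log^2(mn)$, which likewise implies their Kullback–Leibler bound.

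### 3.3 Optimality of the Estimator $\tilde\rho^\varepsilon$

One argument now serves both models.

**Theorem 14.** *Let $n\ge2$ and $\rho\in\mathcal S_{r,m}$. Suppose that either Assumption 1 holds, or Assumption 2 holds and $\sigma\gtrsim U^2\sqrt{m/n}\,\log^2m\log n$. For $a\ge0$ put*
$$
\varepsilon=\frac{a\sigma}{\sqrt{mn}\,\log(mn)},\qquad s=(a\vee1)\tau .
$$
*With probability at least $1-m^{-2}$, for all $q\in[1,2]$,*
$$
\|\tilde\rho^\varepsilon-\rho\|_q\le C\varphi_q(s),\qquad H^2(\tilde\rho^\varepsilon,\rho)\le C(sr\wedge1),
$$
*and, if $a\ge1$,*
$$
K(\rho\|\tilde\rho^\varepsilon)\le Csr\log(mn).
$$

*Proof.* Put $\Delta=\tilde\rho^\varepsilon-\rho$. Apply Theorem 6 or 11 with $t=2\log m$ and multiply by $m^2$. In the Gaussian case the condition on $\sigma$ gives $m\mu^2\lesssim\sigma^2/n$. So, for all $l$ and all $S\in\mathcal S_{l,m}$,
$$
\|\Delta\|_2^2+\frac{a\tau}{\log(mn)}K(S\|\tilde\rho^\varepsilon)\le2\|S-\rho\|_2^2+Cs^2l .\tag{7}
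$$
The choice $S=\rho$ gives the bound on $K$, and also $\|\Delta\|_2\lesssim s\sqrt r$. By (1) and Lemma 1, $H^2\le\|\Delta\|_1\lesssim sr\wedge1$.

If $s>1$, the Schatten bounds follow from $\|\Delta\|_q\le2$. Let $s\le1$, $r_*=r\wedge s^{-1}$ and $l=\lceil r_*\rceil$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\rho$, and put $\beta=\sum_{j>l}\lambda_j$. Form $S$ by deleting the eigenvalues with $j>l$ and adding $\beta/l$ to each of the others. Since $\lambda_j\le(1-\beta)/l$ for $j>l$,
$$
\|S-\rho\|_2^2\le\frac{\beta^2}l+\frac{\beta(1-\beta)}l=\frac\beta l .
$$
Either $l=r$ and $\beta=0$, or $l\ge1/s$. In both cases $\beta/l\le s^2l$, so (7) gives $\|\Delta\|_2\lesssim s\sqrt{r_*}$. We already have $\|\Delta\|_1\lesssim sr_*$. Hölder's inequality now yields
$$
\|\Delta\|_q\le\|\Delta\|_1^{2/q-1}\|\Delta\|_2^{2-2/q}\lesssim s\,r_*^{1/q}=\varphi_q(s).
$$
This completes the proof. ∎

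**Remark 15.** Theorems 21 and 24 of [KX] use $a\asymp\sqrt{\log(2m)}$ with $a\ge1$. They have stronger hypotheses and the same or larger logarithmic factors, so they follow from Theorem 14. With $a=1$, the upper bounds match Theorems 2 and 4 up to constants for Schatten norms with $q\in[1,2]$ and, when $r\ge2$, for Bures distance. For the Kullback–Leibler divergence, with $r\ge2$ and $\tau r\le1$, they match up to a single factor $\log(mn)$.

## References

[A] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

[ACHKN] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.

[ADLY] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu. Pauli measurements are not optimal for single-copy tomography. arXiv:2502.18170.

[B] J. Bourgain. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 2014.

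[BIK] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[CCC] P. Coles, M. Cerezo and L. Cincio. Strong bound between trace distance and Hilbert–Schmidt distance for low-rank states. *Phys. Rev. A*, 2019.

[CP] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.

[FGLE] S. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity, and efficient estimators. arXiv:1205.2300.

[HR] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.

[K1] V. Koltchinskii. Von Neumann entropy penalization and low-rank matrix estimation. *Ann. Statist.*, 2011.

[K2] V. Koltchinskii. Sharp oracle inequalities in low rank estimation. In *Empirical Inference*, Springer, 2013.

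[KLT] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[KX] V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. *J. Mach. Learn. Res.* 16, 2015. arXiv:1507.05131.

[L] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. arXiv:1103.2816.

[LRS] J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[NC] M. Nielsen and I. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

[NZ] A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.

[P] A. Pajor. Metric entropy of the Grassmann manifold. In *Convex Geometric Analysis*, MSRI Publications 34, 1998.

[XK] D. Xia and V. Koltchinskii. Estimation of low rank density matrices: bounds in Schatten norms and other distances. arXiv:1604.04600.

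[Zg] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2002.

[Zo] H. Zhao. Minimax quantum state tomography with periodic Clifford measurements. arXiv:2610.00210.
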